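# A TIGHT LOWER BOUND FOR REDUCING THE MAXIMUM BALANCED FLOW PROBLEM TO ONE NETWORK FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** A. Nakayama solved the maximum balanced flow problem with $m$ arcs and a constant balancing rate $r$ by $O(\min(m,1/r))$ successive maximum flow computations. We ask whether they can be replaced by one maximum flow or minimum cost flow computation on an auxiliary network, with fixed costs and with capacities affine in the given ones. For an infinite family of graphs and every $r\ge m^{-1/43}$ below an absolute constant, the smallest such network has $m^{\Theta(1/r)}$ arcs. The lower bound holds even for approximation within an arbitrary factor. Our main step is to show that, on these graphs, deciding the existence of $k$ arc disjoint paths requires monotone real circuits of size $m^{\Theta(k)}$ for $160\le k\le m^{1/43}$.

## 1. Introduction

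M. Minoux [12] proposed maximizing a flow from a source $s$ to a sink $t$ under the condition that no arc carries more than a fraction $r$ of the total. The failure of one arc then destroys at most this fraction of the traffic. When $1/r$ is an integer, such balanced flows were later studied as multiroute flows [1], [10].

Let $T(n,m)$ be the time for computing a maximum flow with $n$ vertices and $m$ arcs. A. Nakayama [13] obtained the bound $O(\min(m,\lfloor 1/r\rfloor)T(n,m))$. His algorithm solves a sequence of maximum flow problems, each determined by a minimum cut of the preceding one.

Many side conditions, such as vertex capacities, need no sequence of this kind, since they can be built into an enlarged network. There is some reason to hope for the same here. The balanced flow problem is a linear program of size $O(n+m)$, and one maximum flow computation tests any proposed value. Moreover, an auxiliary network with at most $(m+1)^{\lceil 1/r\rceil}$ arcs does exist (Proposition 2). The question is whether there is one of size polynomial in $m$ and $1/r$, or at least of size $h(r)m^{O(1)}$ for some function $h$.

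In this paper we answer both questions in the negative. We construct acyclic graphs with arbitrarily large $m$ on which the following statements hold.

* For $m^{-1/43}\le r\le 1/160$, every auxiliary network with fixed costs and affine capacities that yields the maximum balanced flow value has at least $m^{1/(21000r)-1}$ arcs (Theorem 12). This remains true if the value may be wrong by any finite factor. The same bound holds for the total size of any fixed sequence of maximum flow computations joined by sums, products, minima and maxima.
* For $160\le k\le m^{1/43}$, every monotone real circuit deciding whether a subgraph has $k$ arc disjoint paths from $s$ to $t$ has $m^{\Omega(k)}$ gates (Theorem 11).

Both bounds are best possible up to the constant factor in the exponent, which we have not tried to optimize. They use no unproved hypothesis. They bound the size of formulations and circuits, and not the running time of unrestricted algorithms.

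The closest earlier results concern monotone Boolean circuits for perfect matching in a $k\times k$ bipartite graph, a special case of $k$ disjoint paths. A. A. Razborov [17] proved the lower bound $k^{\Omega(\log k)}$. B. Cavalar, M. Göös, A. Riazanov, A. Sofronova and D. Sokolov [7] raised it to $\exp(k^{1/3-o(1)})$, and A. Rao [16] to $\exp(\Omega(\sqrt k))$. These bounds are constants when $k$ is fixed. Matchings of size $k$ in larger graphs cannot give our result either, because color coding [3] detects them by monotone circuits of size $2^{O(k)}m^{O(1)}$. We know of no earlier lower bound for disjoint $s$-$t$ paths in which the exponent of $m$ grows with $k$.

Our proof uses the approximation method and the random two-colorings of [17] and [7]. The removal of sparse cylinders and the passage to a spread subfamily follow [8], [11] and [4]. Moment estimates for spread families also appear in [6]. The additional difficulty here is that a cut has only $k-1$ openings, and long paths must pass through them with failure probability $m^{-\Omega(k)}$. This is treated in Section 3.2.

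## 2. Maximum Balanced Flow Problem and Its Flow Models

Let $G=(V,A)$ be a directed graph with source $s$, sink $t$ and $m=|A|$. Let $c\in \mathrm R_+^A$ be a capacity vector, $0<r\le1$, and $k=\lceil 1/r\rceil$. A flow $f$ of value $y\ge0$ is *balanced* if

$$0\le f(a)\le \min(c(a),ry)\qquad(a\in A).$$

Denote the largest such $y$ by $f^*(r,c)$. This is the problem of [13] with zero lower capacities and zero additive terms. For $J\subseteq A$, let $g^*(J,c)$ be the ordinary maximum flow value after $J$ is deleted. For $B\subseteq A$, let $1_B$ be its characteristic vector and $\kappa(B)$ the maximum number of arc disjoint $s$-$t$ paths in $B$.

The next formula is a form of the known duality for multiroute flows [1], [10].

**Proposition 1.** $f^*(r,c)=\min\{g^*(J,c)/(1-r|J|): J\subseteq A,\ |J|\le k-1\}$.

**Proof:** By the max-flow min-cut theorem, $y\ge0$ is attainable if and only if $\sum_{a\in D}\min(c(a),ry)\ge y$ for the set $D$ of forward arcs of every cut. Equivalently, $c(D\setminus J)\ge(1-r|J|)y$ for all such $D$ and all $J\subseteq A$. The inequalities with $|J|\ge k$ hold trivially, and the others give the formula. □

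By Menger's theorem it follows that

$$f^*(r,c)>0\iff \kappa(\{a:c(a)>0\})\ge k. \tag{1}$$

A *flow model* for $G$ consists of a directed graph $H$, a real profit $\gamma(e)$ for each arc $e$ of $H$, affine functions $\underline c_e(c)$ and $\bar c_e(c)$, and an affine function $F_0(c)$. We also allow $\bar c_e=+\infty$. The *value* of the model is

$$F(c)=F_0(c)+\max\Big\{\sum_e\gamma(e)f(e): f\text{ is a circulation in }H,\ \underline c_e(c)\le f(e)\le\bar c_e(c)\Big\},$$

which must be finite for all $c\in\mathrm R_+^A$. Its *size* is the number of arcs of $H$. The model may depend on $G$ and $r$ in any way, and its coefficients may have any sign and magnitude. Maximum flow problems are included by giving profit 1 to a return arc. Minimum cost flow problems are included by changing signs.

**Proposition 2.** There is a flow model of size at most $(m+1)^k$ whose value is $f^*(r,c)$.

**Proof:** For each $J$ with $|J|\le k-1$, take a copy of $G$ without $J$, with capacities $c(a)/(1-r|J|)$. Join these at most $(m+1)^{k-1}$ copies in series, add a return arc, and apply Proposition 1. □

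A *flow program* is a fixed sequence of steps starting from the numbers $c(a)$ and nonnegative constants. A step forms the sum, product, minimum or maximum of two earlier numbers, or the maximum flow value of a fixed network whose capacities are earlier numbers. The last number is the value $F(c)$. The size is the number of steps plus the total number of arcs in the networks.

A *monotone real circuit* [9], [15] has variables and real constants as inputs. Each gate applies a nondecreasing function $\mathrm R^2\to\mathrm R$ to two earlier nodes. Our variables are indexed by $A$, and $g(B)$ denotes the value of node $g$ on input $1_B$. The circuit *accepts* $B$ if its output is positive, and *rejects* $B$ otherwise.

Although no monotonicity is assumed of a flow model, we have:

**Proposition 3.** Suppose that the value $F$ of a flow model or flow program of size $M$ vanishes whenever at most one $c(a)$ is nonzero. Then a monotone real circuit with at most $20mM^3$ gates accepts exactly the sets $B$ with $F(1_B)>0$.

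**Proof:** Consider a flow model. Take optimal circulations $f_0$ for $c=0$ and $f_a$ for $c=(m+1)1_{\{a\}}$, and put

$$f_B=\frac1{m+1}\Big((m+1-|B|)f_0+\sum_{a\in B}f_a\Big).$$

The same convex combination of the capacity vectors is $1_B$. Hence $f_B$ is feasible for $c=1_B$, and its objective value, including $F_0$, is zero. Thus $F(1_B)>0$ if and only if $f_B$ is not optimal. This happens if and only if its residual graph $R_B$ has a directed cycle of positive profit [2].

Let $R_0$ and $R_a$ be the residual graphs of $f_0$ and $f_a$. Each slack of $f_B$ is a combination, with positive weights, of the corresponding nonnegative slacks of $f_0$ and $f_a$ ($a\in B$). Therefore

$$R_B=R_0\cup\bigcup_{a\in B}R_a .$$

Choose $\Gamma>2M\max_e|\gamma(e)|$. Give each of the $2M$ possible residual arcs a weight, equal to its profit if it lies in $R_B$ and to $-\Gamma$ otherwise. Each weight is computed from $1_B$ by at most $m$ monotone gates.

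We may assume that $H$ has at most $2M$ vertices. Then $R_B$ has a positive cycle if and only if some closed walk with at most $2M$ arcs has positive weight. For each starting vertex, run $2M$ rounds of the Bellman–Ford recursion for longest walks, with initial label $0$ at that vertex and $-\Gamma$ elsewhere. Output the largest final label of a starting vertex. This uses at most $16M^3+2M$ sums and maxima, and the bound follows.

For a flow program, make the usual replacement of each number by the bit telling whether it is positive. Sums and maxima become disjunctions, and products and minima become conjunctions. A maximum flow on $M'$ arcs becomes a reachability test with at most $2M'^2$ gates. The total is at most $2M^2$. □

We shall use the following hypercontractive inequality.

**Theorem 4** ([5]; see [14, Chapter 9]). Let $N(\chi)=\sum_S\widehat N(S)\prod_{v\in S}\chi(v)$ be a real multilinear polynomial in independent uniform signs $\chi(v)$. For $q\ge2$,

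$$(\mathrm E|N|^q)^{2/q}\le\sum_S(q-1)^{|S|}\widehat N(S)^2. \qquad □$$

## 3. Lower Bound for the Maximum Balanced Flow Problem

An outline of the proof is as follows. We construct random arc sets with $\kappa<k$ and modify each gate slightly on them. To a family of disjoint routes we assign the least value of the modified gate among the samples that carry the family. We then show that, for most families, deleting some route leaves this value unchanged. Consequently a small circuit cannot accumulate evidence for many disjoint routes. Two estimates are proved in Sections 3.1 and 3.2, and they are combined in Section 3.3.

Fix integers $b\ge2^{16}$ and $160\le k\le b$, and put

$$L=b^7,\qquad w=b^{18},\qquad d=\lfloor k/160\rfloor,\qquad \theta=b^{-k}.$$

We write $[l]=\{1,\dots,l\}$. The *density* of a subset of a finite set is its probability under the uniform distribution.

**The graph $G_b$.** Take disjoint layers $U_1,\dots,U_L$ of $w$ *stations* each, and let $U$ be their union. Each station $v$ is represented by an arc $(v^-,v^+)$. The other arcs are called *links*. They are $(s,v^-)$ for $v\in U_1$, $(v^+,t)$ for $v\in U_L$, and $(v^+,v'^-)$ for $v\in U_j$, $v'\in U_{j+1}$. Thus

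$$b^{42}\le m=Lw+(L-1)w^2+2w\le b^{43}. \tag{2}$$

A *route* is an element $P=(P_1,\dots,P_L)$ of $\mathcal P=U_1\times\dots\times U_L$, regarded also as an $s$-$t$ path. A *bundle* is a tuple $x=(x_1,\dots,x_u)$ of routes, no two of which share a station. It may be empty. We write $x_{ij}$ for the station of $x_i$ in layer $j$.

**Arc sets with few disjoint paths.** Give $\Omega=U^{k-1}\times\{-1,+1\}^U$ the uniform distribution. For $\omega=(z,\chi)\in\Omega$, call the stations $z_1,\dots,z_{k-1}$ *open*, and put $\chi(s)=+1$ and $\chi(t)=-1$. Let $B_\omega$ be obtained from $A$ by deleting every link that goes from sign $+1$ to sign $-1$ and has no open end.

Consider the vertex set consisting of $s$, the vertices $v^-$ of the open stations, and both vertices of every other station of sign $+1$. The only arcs of $B_\omega$ leaving it are the arcs of the open stations. Hence

$$\kappa(B_\omega)\le k-1. \tag{3}$$

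We say that $\omega$ *carries* a route if some station of the route is open, all earlier stations have sign $+1$, and all later ones have sign $-1$. Such a route lies in $B_\omega$. A bundle is carried if all its routes are.

A *cylinder* is a subset of $\Omega$ obtained by fixing some of the coordinates $z_i$ and $\chi(v)$. A *type* $\pi$ for $u\le2d$ routes consists of an injection $\sigma:[u]\to[k-1]$ and layers $j_1,\dots,j_u$. There are at most $(kL)^u\le b^{8u}$ types. For a bundle $x$ of $u$ routes, let $C(x,\pi)$ be the cylinder defined by

$$z_{\sigma(i)}=x_{ij_i},\qquad \chi(x_{ij})=+1\ \ (j<j_i),\qquad \chi(x_{ij})=-1\ \ (j>j_i)\qquad(i\in[u]). \tag{4}$$

Then $\omega$ carries $x$ if and only if $\omega\in C(x,\pi)$ for some $\pi$.

**Stable functions.** A cylinder is *short* if it fixes at most $6d$ coordinates. A function $\psi:\Omega\to\mathrm R$ is *stable* if $\Pr[\psi=\min_C\psi\mid C]\ge\theta$ for every short cylinder $C$.

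**Proposition 5.** For every $\psi:\Omega\to\mathrm R$ there is a stable $\psi'\ge\psi$ with $\Pr[\psi'\ne\psi]\le b^{-4d}$.

**Proof:** Let $\tau_1>\tau_2>\cdots$ be the values of $\psi$, and start with $Z=\Omega$. At stage $i$, first restrict $Z$ to the points with $\psi\le\tau_i$. Then, as long as some short cylinder $C$ satisfies $0<\Pr[Z\mid C]<\theta$, *discard* $Z\cap C$ from $Z$. Call the resulting set $Z_i$. We have $\Omega=Z_1\supseteq Z_2\supseteq\cdots$.

Let $\psi'(\omega)$ be the least $\tau_i$ with $\omega\in Z_i$. Then $\psi'\ge\psi$, with equality at every point never discarded. If $\min_C\psi'=\tau_i$, the minimizers in $C$ form the nonempty set $Z_i\cap C$. Hence $\psi'$ is stable.

Each cylinder $C$ is used at most once, and it causes a loss below $\theta\Pr[C]$. The cylinders fixing a given set of coordinates partition $\Omega$, and there are at most $(k+|U|)^{6d}\le b^{156d}$ sets of at most $6d$ coordinates. The total loss is at most $b^{156d-k}\le b^{-4d}$. □

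**Proposition 6.** Let $N$ be a multilinear polynomial in independent uniform signs with $\sum_Sb^{2|S|}\widehat{(N-1)}(S)^2\le1/16$. Then $\Pr[N\le1/2]\le\theta/16$.

**Proof:** Theorem 4 with $q=b^2$ gives $\mathrm E|N-1|^q\le4^{-q}$. By Markov's inequality the probability is at most $2^{-b^2}\le b^{-b}/16\le\theta/16$. □

### 3.1. The Case When the Open Stations Are Prescribed

The cylinder $C(x,\pi)$ of a nonempty bundle is far from short. We show that stability nevertheless extends to it for most $x$. Given a stable $\psi$, call a bundle $x$ *thin for $\pi$* if

$$\Pr\big[\psi=\min\nolimits_{C(x,\pi)}\psi\ \big|\ C(x,\pi)\big]<\theta/4,$$

and *thin* if it is thin for some $\pi$. The empty bundle is not thin.

**Proposition 7.** For stable $\psi$ and $1\le u\le2d$, the thin bundles have density at most $b^{-8d}$ in $\mathcal P^u$.

**Proof:** Fix a type $\pi$ and the $u$ stations $x_{ij_i}$. Let $\Lambda$ be the set of the remaining positions $(i,j)$, so that $|\Lambda|\le b^8$. Among the $w^{|\Lambda|}$ ways to fill them, let $X$ be the set of those giving bundles thin for $\pi$. It suffices to show that $X$ has density at most $b^{-6(6d-u)}$. Indeed, averaging over the fixed stations and summing over types then gives $b^{8u-6(6d-u)}\le b^{-8d}$.

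Assume that $X\neq\emptyset$, and let $x$ be uniform in $X$. Choose an inclusion-maximal $I\subseteq\Lambda$ for which some assignment $\xi$ satisfies $\Pr[x_I=\xi]\ge b^{-12|I|}$. The empty set qualifies, so $I$ exists. Since $|X|b^{-12|I|}\le w^{|\Lambda|-|I|}$, the density of $X$ is at most $b^{-6|I|}$. It remains to exclude $|I|<6d-u$.

Suppose that $|I|<6d-u$, and condition $x$ on $x_I=\xi$ from now on. By maximality, any assignment to $h$ further positions has probability at most $b^{-12h}$.

Let $C_0$ be defined by those conditions in (4) that concern $z$ or the positions in $I$. This short cylinder does not depend on $x$, and it contains every $C(x,\pi)$. Let $Y$ be the set of minimizers of $\psi$ in $C_0$, so that $\Pr[Y\mid C_0]\ge\theta$. For each $x$, the set $Y\cap C(x,\pi)$ is either empty or the set of minimizers in $C(x,\pi)$. In both cases $\Pr[Y\mid C(x,\pi)]<\theta/4$.

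Let $\varepsilon_{ij}$ be the sign required at position $(i,j)$ in (4), and put

$$N(\chi)=\mathrm E_x\prod_{(i,j)\in\Lambda\setminus I}\big(1+\varepsilon_{ij}\chi(x_{ij})\big)\ \ge 0.$$

On $C_0$, the product is the indicator of $C(x,\pi)$ divided by $\Pr[C(x,\pi)\mid C_0]$. Hence

$$\mathrm E[1_YN\mid C_0]=\mathrm E_x\Pr[Y\mid C(x,\pi)]<\theta/4. \tag{5}$$

The stations of a bundle are distinct. Thus $N$ is multilinear, has constant term 1, and involves no sign fixed by $C_0$. Let $p(S)$ be the probability that all stations of $S$ occur in $x$ at positions of $\Lambda\setminus I$. A station can occupy at most $u\le b$ positions, so for $|S|=h$ we have $|\widehat N(S)|\le p(S)\le b^{-11h}$. Also $\sum_{|S|=h}p(S)\le|\Lambda|^h\le b^{8h}$. Therefore

$$\sum_{S\ne\emptyset}b^{2|S|}\widehat N(S)^2\le\sum_{h\ge1}b^{2h-11h+8h}=\frac1{b-1}\le\frac1{16}.$$

Proposition 6 now gives $\mathrm E[1_YN\mid C_0]\ge\frac12(\theta-\theta/16)>\theta/4$, contrary to (5). □

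### 3.2. The Case When the Open Stations Are Random

We next show that a well spread family of bundles has a carried member with very high probability. The routes will be led through open stations one at a time.

Introduce variables $\xi_{iv}$ for $i\in[2d]$ and $v\in U$. On the multilinear polynomials in these variables, take the inner product for which distinct monomials are orthogonal and a monomial of degree $h$ has squared norm $b^{3h}$. For a route $P$ and a station $v=P_j$ on it, put

$$\varphi_i(P,v)=\prod_{j'<j}(1+\xi_{iP_{j'}})\prod_{j'>j}(1-\xi_{iP_{j'}}).$$

**Proposition 8.** Let $\Phi$ assign to each route a multilinear polynomial containing none of the variables $\xi_{iv}$ ($v\in U$), where $i$ is fixed. For a uniform route $P$, put $\Phi^v=\mathrm E[\Phi(P)\varphi_i(P,v)\mid v\in P]$. Then, for a uniform station $v$,

$$\mathrm E_v\|\Phi^v-\mathrm E\Phi\|^2\le\frac2L\,\mathrm E\|\Phi(P)\|^2 .$$

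**Proof:** Expand $\Phi^v-\mathrm E\Phi$ according to the monomials $\prod_{v'\in S}\xi_{iv'}$. The parts belonging to different sets $S$ are orthogonal.

For $S=\emptyset$ the mean squared norm is $L^{-1}\sum_j\mathrm E\|\mathrm E[\Phi\mid P_j]-\mathrm E\Phi\|^2$. The stations $P_j$ are independent, so the functions $\mathrm E[\Phi\mid P_j]-\mathrm E\Phi$ are projections of $\Phi$ onto mutually orthogonal subspaces. By Bessel's inequality this part contributes at most $L^{-1}\mathrm E\|\Phi\|^2$.

Now let $v\in U_j$. A nonempty $S$ occurs only if it has one station in each layer of some set $J\subseteq[L]\setminus\{j\}$ and no other station. Its coefficient is then $\pm w^{-|J|}\mathrm E[\Phi\mid S\cup\{v\}\subseteq P]$. Summing the squared norms over the $w^{|J|}$ sets $S$ belonging to $J$, and averaging over $v\in U_j$, we obtain

$$(b^3/w)^{|J|}\,\mathrm E\big\|\mathrm E[\Phi\mid P_{J\cup\{j\}}]\big\|^2\le(b^3/w)^{|J|}\,\mathrm E\|\Phi\|^2 .$$

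The sum of $(b^3/w)^{|J|}$ over nonempty $J$ is at most $(1+b^{-15})^L-1\le2b^{-8}\le1/L$. □

**Proposition 9.** Let $x^0$ be a bundle of $u\ge0$ routes, $\pi$ a type for it, and $1\le l\le2d-u$. Let $\nu$ be a probability distribution on $\mathcal P^l$ such that

(i) $(x^0,x)$ is a bundle for every $x$ in the support of $\nu$;

(ii) for every $I\subseteq[l]$, each value of $x_I=(x_i)_{i\in I}$ has probability at most $(b^2/|\mathcal P|)^{|I|}$.

Then a uniform $\omega\in C(x^0,\pi)$ carries some member of the support of $\nu$ with probability at least $1-\theta/8$.

**Proof:** Put $p(x)=|\mathcal P|^l\nu(x)$. Suppose that stations $v_1,\dots,v_i$ have been selected. For $I\subseteq\{i+1,\dots,l\}$ define

$$Q_{i,I}(x_I)=\mathrm E\Big[p(x)\prod_{h\le i}\varphi_h(x_h,v_h)\Big].$$

In this expectation $x_I$ is fixed. The other routes are independent, with $x_h$ uniform among the routes through $v_h$ for $h\le i$, and uniform in $\mathcal P$ for $h>i$. For a function $Q$ of $x_I$, let $\|Q\|^2$ denote the mean of $\|Q(x_I)\|^2$ over uniform $x_I$. Put

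$$\Psi_i^2=\sum_{I\subseteq\{i+1,\dots,l\}}b^{-3|I|}\|Q_{i,I}\|^2 .$$

By (ii), $Q_{0,I}$ is a real function with values in $[0,b^{2|I|}]$, and its mean is 1. Hence $\|Q_{0,I}\|^2\le b^{2|I|}$, and

$$Q_{0,\emptyset}=1,\qquad \Psi_0^2\le(1+1/b)^l<3 .$$

*Step 1: Selecting one station.* Let $i<l$. For a candidate $v$ for $v_{i+1}$, define

$$\Delta(v)^2=\sum_{I\subseteq\{i+2,\dots,l\}}b^{-3|I|}\|Q_{i+1,I}-Q_{i,I}\|^2 .$$

Call $v$ *admissible* if $\Delta(v)\le1/(4b)$. For admissible $v$, the triangle inequality and the term $I=\emptyset$ give

$$\Psi_{i+1}\le\Psi_i+\frac1{4b},\qquad\|Q_{i+1,\emptyset}-Q_{i,\emptyset}\|\le\frac1{4b}. \tag{6}$$

We select only admissible stations, so $\Psi_i\le\sqrt3+1/4<2$ throughout.

Fix $I\subseteq\{i+2,\dots,l\}$ and $x_I$, and regard $Q_{i,I\cup\{i+1\}}$ as a function $\Phi$ of $x_{i+1}$. In Proposition 8, applied with index $i+1$, we have $\mathrm E\Phi=Q_{i,I}(x_I)$ and $\Phi^v=Q_{i+1,I}(x_I)$. Averaging over $x_I$ and summing over $I$ yields

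$$\mathrm E_v\Delta(v)^2\le\frac2L\sum_Ib^{-3|I|}\|Q_{i,I\cup\{i+1\}}\|^2\le\frac{2b^3}L\Psi_i^2\le8b^{-4}.$$

By Markov's inequality, a uniform station is inadmissible with probability at most $128/b^2$.

*Step 2: Selecting all stations.* In $C(x^0,\pi)$, there are $k-1-u$ free coordinates of $z$, and they are independent and uniform. Examine them in order. Select the current station if it is admissible, and skip it otherwise. Stop when $l$ stations have been selected.

If the coordinates run out first, at least $k-u-l\ge k-2d\ge3k/4$ of them were skipped. Given the past, each skip has probability at most $128/b^2$. A union bound over the sets of skipped coordinates shows that this step fails with probability at most

$$2^k(128/b^2)^{3k/4}\le\theta\,(128/\sqrt b)^k\le\theta/16 .$$

*Step 3: Choosing the signs.* Fix $z$ for which Step 2 succeeds. By (6), $\|Q_{l,\emptyset}-1\|\le1/4$. Let $N(\chi)$ be obtained from $Q_{l,\emptyset}$ by substituting $\chi(v)$ for every $\xi_{iv}$.

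By (i), no monomial of $Q_{l,\emptyset}$ contains a station twice or contains a station of $x^0$. Thus $N$ is multilinear in signs that are free in $C(x^0,\pi)$. Each monomial of degree $h$ in $N$ arises from at most $l^h\le b^h$ monomials of $Q_{l,\emptyset}$. By the Cauchy–Schwarz inequality,

$$\sum_Sb^{2|S|}\widehat{(N-1)}(S)^2\le\|Q_{l,\emptyset}-1\|^2\le1/16 .$$

Proposition 6 shows that $N(\chi)>0$ except with probability $\theta/16$. When $N(\chi)>0$, there is an $x$ in the support of $\nu$ such that, for every $i$, the route $x_i$ passes through the open station $v_i$ and $\varphi_i(x_i,v_i)$ is nonzero at $\chi$. This means that $\omega$ carries $x$. The two failure probabilities sum to at most $\theta/8$. □

### 3.3. General Case

For $\psi:\Omega\to\mathrm R$ and a bundle $x$ of at most $2d$ routes, define

$$\psi[x]=\min\{\psi(\omega):\omega\text{ carries }x\}.$$

The set is nonempty by (4), and $\psi[\emptyset]=\min\psi$. A nonempty bundle $x$ is *critical* for $\psi$ if $\psi[x']<\psi[x]$ for every proper sub-bundle $x'$, including the empty one.

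**Proposition 10.** For stable $\psi$ and $1\le l\le2d$, the critical bundles have density at most $2b^{-2l}$ in $\mathcal P^l$.

**Proof:** By Proposition 7, the bundles having a thin sub-bundle have density at most $2^lb^{-8d}\le b^{-2l}$. Let $X$ be the set of critical bundles with no thin sub-bundle. Suppose that its density exceeds $b^{-2l}$, and let $x$ be uniform in $X$.

Choose an inclusion-maximal $K\subseteq[l]$ for which some $x^0$ satisfies $\Pr[x_K=x^0]\ge(b^2/|\mathcal P|)^{|K|}$. Since $1/|X|<(b^2/|\mathcal P|)^l$, we have $K\ne[l]$. Let $\nu$ be the distribution of the other routes conditioned on $x_K=x^0$. It satisfies (i) of Proposition 9, and it satisfies (ii) by the maximality of $K$.

Choose $\pi$ so that $C(x^0,\pi)$ contains a point attaining $\psi[x^0]$. Since $x^0$ is not thin, $\psi$ equals $\psi[x^0]$ on at least a fraction $\theta/4$ of this cylinder. By Proposition 9, one of these points also carries a member of the support of $\nu$. It therefore carries some $x\in X$ with $x_K=x^0$. This gives $\psi[x]\le\psi[x^0]$, although $x$ is critical. □

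**Theorem 11.** Let $b\ge2^{16}$ and $160\le k\le b$ be integers. Suppose that a monotone real circuit on the arcs of $G_b$ rejects every $B$ with $\kappa(B)<k$ and accepts every $B$ with $\kappa(B)\ge b$. Then it has at least

$$b^{\lfloor k/160\rfloor}\ \ge\ m^{\lfloor k/160\rfloor/43}$$

gates. In particular, this holds for every monotone real circuit deciding whether $\kappa(B)\ge k$.

**Proof:** Suppose that there are fewer than $b^d$ gates. The output node $o$ is a gate, since neither a constant nor a single variable has the required behavior.

We assign a function $\psi_g$ to each node $g$. For an input node put $\psi_g(\omega)=g(B_\omega)$. For a gate $g=\lambda(g',g'')$, let $\psi_g$ be the stable function obtained by applying Proposition 5 to $\lambda(\psi_{g'},\psi_{g''})$. The total probability of all modifications is at most $b^db^{-4d}<1$. Hence some $\omega$ satisfies $\psi_g(\omega)=g(B_\omega)$ for every $g$. By (3),

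$$\psi_o[\emptyset]\le0. \tag{7}$$

Choose $b$ independent uniform routes. They fail to form a bundle with probability at most $b^2L/w=b^{-9}$. For a given gate $g$ and $1\le l\le 2d$, Proposition 10 shows that some $l$ of them form a critical bundle for $\psi_g$ with probability at most $b^l\cdot2b^{-2l}=2b^{-l}$. Since

$$b^{-9}+b^d\sum_{l>d}2b^{-l}+\sum_{l\ge1}2b^{-l}\le b^{-9}+8/b<1,$$

there is a bundle $x$ of $b$ routes such that

(a) for no gate $g$ does $x$ have a critical sub-bundle of $l$ routes with $d<l\le2d$;

(b) for the gate $o$, $x$ has no critical sub-bundle of at most $d$ routes.

Let $B$ consist of all station arcs and the links of $x$. Then $\kappa(B)\ge b$, so $o(B)>0$.

We construct, for each node $g$, a sub-bundle $x^g$ of $x$ with at most $d$ routes such that

$$g(B)\le\psi_g[x^g]. \tag{8}$$

If $g$ is the variable of a link in $B$, take the route containing that link. For every other input node take the empty bundle.

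Let $g=\lambda(g',g'')$ be a gate. The union $x'$ of $x^{g'}$ and $x^{g''}$ has at most $2d$ routes. Every $\omega$ carrying $x'$ satisfies

$$\psi_g(\omega)\ge\lambda(\psi_{g'}(\omega),\psi_{g''}(\omega))\ge\lambda(g'(B),g''(B))=g(B).$$

Thus $\psi_g[x']\ge g(B)$. Let $x^g$ be an inclusion-minimal sub-bundle of $x'$ satisfying (8). It is empty or critical, so by (a) it has at most $d$ routes.

By (b), the bundle $x^o$ is empty. Now (7) and (8) give $o(B)\le0$, a contradiction. The bound in terms of $m$ follows from (2). □

Conversely, $\kappa(B)\ge k$ holds if and only if $t$ is reachable from $s$ in $B\setminus J$ for every $J$ with $|J|<k$. This gives a monotone Boolean circuit with $O((m+1)^{k+1})$ gates, so the exponent in Theorem 11 has the right order.

For the maximum balanced flow problem we now obtain:

**Theorem 12.** Let $b\ge2^{16}$ be an integer, let $m$ be the number of arcs of $G_b$, and let $1/b\le r\le1/160$. Suppose that the value $F$ of a flow model or flow program for $G_b$ satisfies

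$$\mu^{-1}f^*(1/b,c)\le F(c)\le\mu f^*(r,c)\qquad(c\in\mathrm R_+^A) \tag{9}$$

for some finite $\mu\ge1$. Then its size is at least $m^{1/(21000r)-1}$.

**Proof:** Put $k=\lceil1/r\rceil$, so that $160\le k\le b$, and let $M$ be the size. By (1) and (9), $F(c)$ is zero when the support of $c$ has fewer than $k$ arc disjoint paths, and positive when it has at least $b$. Proposition 3 and Theorem 11 give $20mM^3\ge b^d$. Using (2), $20\le b$ and $d\ge k/160-1$, we obtain

$$M\ge b^{(d-44)/3}\ge b^{k/480-15}\ge m^{k/21000-1}. \qquad □$$

Since $f^*(1/b,c)\le f^*(r,c)$, condition (9) holds for the exact value $f^*(r,c)$ and for every approximation of it within a finite factor. By (2), the range of $r$ includes $m^{-1/43}\le r\le1/160$. Together with Proposition 2, the smallest flow model for $f^*(r,c)$ on $G_b$ therefore has size $m^{\Theta(1/r)}$ whenever $m^{-1/43}\le r\le1/42000$.

**Example.** Take $r=10^{-6}$ and the graphs $G_b$ with $b\ge10^6$. To test a proposed value $y$, replace each arc $a$ by two arcs in series, with capacities $c(a)$ and $ry$. The value is attainable if and only if this network, which has $2m$ arcs, admits a flow of value $y$. The algorithm of [13] finds the optimal value by a number of maximum flow computations that is independent of $m$. By Theorem 12, however, a flow model giving the optimal value, even within an arbitrary factor, needs more than $m^{46}$ arcs.
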